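\documentclass[11pt]{report}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{\textsc{The Critical Dimension for\\ Total Variation Convergence of Maxima\\ of $\ell_1$-Norm Symmetric Distributions}}
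\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled componentwise maxima of $n$ independent copies of an $\ell_1$-norm symmetric vector converge to the Galambos max-stable distribution when the radial part has tail index $\alpha\in(0,\infty)$. We determine how far this limit theorem extends, in total variation, when the dimension $d$ grows with $n$. Suppose $(\log d)^{1+\alpha}/n\to s$. We show that the distance to the Galambos distribution, minimized over all radial distributions and all scaling constants, tends to the distance between the normal distributions $N(0,1)$ and $N(0,(1-\kappa_\alpha s)_+)$. The constant $\kappa_\alpha$ is explicit, with $\kappa_1=6/\pi^4$, and an explicit frailty model attains the limit. Normalizations other than scaling are not considered.
\end{abstract}

\chapter{Introduction and preliminaries}

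A limit theorem is useful because it allows a complicated distribution to be replaced by a simple one. In multivariate extreme value theory the complicated object is a vector of maxima, say the largest loss over $n$ periods in each of $d$ positions of a portfolio, and the replacement is a max-stable distribution. The classical theorems keep $d$ fixed. In practice $d$ may be much larger than $n$, and one would like to know how large it can be. We answer this question for the distributions that underlie Archimedean copulas.

\begin{definition}
A random vector $\bX$ in $\R^d_+$, $d\geq2$, is \emph{$\ell_1$-norm symmetric} if it is distributed as $R\bS$, where $\bS$ is uniform on the unit simplex and the \emph{radial part} $R$ is independent of $\bS$. We always assume $R>0$ a.s.
\end{definition}

By McNeil and Ne\v{s}lehov\'a \cite{MN}, the survival copulas of these vectors are exactly the Archimedean copulas. Their extremes were studied by Larsson \cite{L}; see also Larsson and Ne\v{s}lehov\'a \cite{LN} and Charpentier and Segers \cite{CS}. Let $\bM_n$ be the componentwise maximum of $n$ independent copies of $\bX$. Proposition 6.5 in \cite{L} shows that if the tail of $R$ is regularly varying with index $-\alpha$, $\alpha\in(0,\infty)$, then $\bM_n/c_n$ converges weakly for suitable $c_n>0$. With the marginals scaled to be standard Fr\'echet, the limit can be written as
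\begin{equation}\label{eqn:G}
G_d(\bx)=\exp\Big\{-\sum_{\emptyset\neq J\subseteq\{1,\dots,d\}}(-1)^{|J|-1}\Big(\sum_{i\in J}x_i\Big)^{-\alpha}\Big\},\qquad \bx>\boldsymbol 0.
\end{equation}
We call $G_d$ the \emph{Galambos distribution}, after its copula \cite{Ga}.

Our starting point is an asymmetry pointed out in \cite{L}, Chapter 6: minima of $\ell_1$-norm symmetric vectors are again $\ell_1$-norm symmetric, whereas maxima are not. For minima, the limit can itself serve as the underlying distribution, and the approximation is then exact for all $n$ and $d$. For maxima this is not available, and it makes sense to ask for the smallest error that any member of the class can achieve:
$$
\Delta(n,d):=\inf_R\ \TV(\bM_n,G_d).
$$
The infimum is over \emph{all} radial parts. They may depend on $n$ and $d$, which absorbs the constant $c_n$, and they need not be smooth or regularly varying. The following choice turns out to be asymptotically optimal.

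\begin{example}\label{ex:opt}
Let $\nu$ be the measure on $(0,\infty)$ with $\nu(0,v]=v^\alpha/\Gamma(1+\alpha)$, and define $v_n$ by $\nu(0,v_n]=n$. Let $V$ have distribution $\nu/n$ on $(0,v_n]$, and let $E_1,\dots,E_d$ be standard exponential, all variables being independent. Then $(E_1,\dots,E_d)/V$ is $\ell_1$-norm symmetric with radial part $(E_1+\dots+E_d)/V$. We write $\bM_n^*$ for the corresponding $n$-block maxima.
\end{example}

Let $\Theta(p)$ be the total variation distance between $N(0,1)$ and $N(0,1-p)$ if $0\leq p<1$, and set $\Theta(p)=1$ for $p\in[1,\infty]$. This function is continuous, and it increases strictly from $0$ to $1$ on $[0,1]$.

\begin{theorem}\label{thm:main} (Main result)
Fix $\alpha\in(0,\infty)$ and define, with $\zeta$ the Riemann zeta function,
$$
\kappa_\alpha:=\frac{1}{\zeta(1+\alpha)\,\Gamma(1+\alpha/2)^2}\left(\frac{\alpha}{2\pi(1+\alpha)}\right)^{\alpha}.
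$$
Let $n\to\infty$ and suppose $d=d_n\geq 2$ satisfies $(\log d)^{1+\alpha}/n\to s\in[0,\infty]$. Then
$$
\lim_{n\to\infty}\Delta(n,d)=\lim_{n\to\infty}\TV(\bM_n^*,G_d)=\Theta(\kappa_\alpha s).
$$
\end{theorem}

The limit theorem of \cite{L} can thus be made to hold in total variation when $\log d=o(n^{1/(1+\alpha)})$, and no choice of radial parts takes it further.

Much is known about the quality of max-stable approximations in fixed dimension. Rates of convergence are given by Omey and Rachev \cite{OR} and de Haan and Peng \cite{dHP}, second order conditions are compared by B\"ucher et al.~\cite{BVZ}, and Falk et al.~\cite{FPR} give conditions for convergence in total variation. Closest to our setting is Feidt \cite{Fe}, who bounds total variation errors for point processes of exceedances, including those of Archimedean copulas. We know of no earlier result that locates the dimension at which (\ref{eqn:G}) ceases to be a valid approximation, even up to the exponent of $n$.

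The mechanism is as follows. Both $G_d$ and, approximately, $\bM_n$ have components that are conditionally independent given a configuration of points. The configuration is a Poisson process in the first case and consists of $n$ independent points in the second (Chapter \ref{ch:conf}). The $d$ components reveal the number of points in an initial interval that holds about $\kappa_\alpha(\log d)^{1+\alpha}$ of them, and a binomial count fluctuates less than a Poisson count. This gives the lower bound (Chapter \ref{ch:lower}). The points beyond that interval can be removed without trace, provided the others are moved slightly (Chapter \ref{ch:upper}). Chapter \ref{ch:final} combines the two halves, and shows that the obstruction cannot be seen in the uniform distance between distribution functions.

Several tools are borrowed. The function $\Theta$ also appears in the finite de Finetti theorems of Diaconis and Freedman \cite{DF}. The use of analytic continuation and moment matching to decide what a sample reveals is familiar from Polyanskiy et al.~\cite{PSW} and Wu and Yang \cite{WY}. Green potentials and their discretization belong to classical approximation theory, see Saff and Totik \cite{ST}.

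A few words on notation. The distance $\TV$ is the largest difference between the probabilities of a Borel set, and we do not distinguish between a random element and its distribution in its arguments. The index $\alpha$ is fixed, and from now on $\zeta$ stands for the number $\zeta(1+\alpha)$. The M\"obius function is denoted by $\mu$. We shall need two standard facts.

\begin{lemma}\label{lemma:prelim}
\begin{itemize}
\item[(i)] For $1\leq k\leq d-2$, the total variation distance between $(dS_1,\dots,dS_k)$ and $k$ independent standard exponential variables is at most $2(k+1)/(d-k-1)$.
\item[(ii)] Let $\hat F$ be the empirical distribution function of $k\geq2$ independent observations from a continuous $F$. With probability at least $1-2/k$ we have $\sup|\hat F^{1/2}-F^{1/2}|\leq C(k^{-1}\log k)^{1/2}$, where $C$ is an absolute constant.
\end{itemize}
\end{lemma}

\begin{proof}
For $(i)$, see Diaconis and Freedman \cite{DF}. In $(ii)$ we may take $F$ uniform. Put $\eta=k^{-1}\log k$. By Bernstein's inequality and a union bound, $|\hat F(t)-t|\leq2\sqrt{t\eta}+2\eta$ at all points $t=j/k$, with the stated probability. Monotonicity extends this to all $t\in[0,1]$ with larger constants. The claim follows by considering $t\geq\eta$ and $t<\eta$ separately.
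\end{proof}

\chapter{Point configurations and a Green potential}\label{ch:conf}

Throughout Chapters \ref{ch:conf}--\ref{ch:upper} we write $m:=\log d$ and assume that
\begin{equation}\label{eqn:regime}
m^{1+\alpha}/n\to s,\qquad 0<\kappa_\alpha s<1.
\end{equation}
In particular $m\to\infty$ and $n=e^{o(m)}$. The other values of $s$ will follow by monotonicity.

\section{Maxima as conditionally independent vectors}

A \emph{configuration} $\omega$ is a collection of points in $(0,\infty)$, counted with multiplicity, such that the number of points in $(0,u]$ is finite and grows at most polynomially in $u$. Let $g(t):=-\log(1-e^{-t})=\sum_{l\geq1}e^{-lt}/l$, and define for $\Re z>0$
$$
L_\omega(z):=\sum_{u\in\omega}e^{-muz},\qquad
\Lambda_\omega(z):=\sum_{u\in\omega}g(muz),\qquad
F_\omega(z):=e^{-\Lambda_\omega(z)}.
$$
On $(0,\infty)$, $F_\omega$ is the distribution function of the maximum of independent exponential variables with rates $mu$, $u\in\omega$. The series for $g$ and M\"obius inversion give
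\begin{equation}\label{eqn:mobius}
\Lambda_\omega(z)=\sum_{l\geq1}\frac{L_\omega(lz)}{l},\qquad
L_\omega(z)=\sum_{l\geq1}\frac{\mu(l)}{l}\Lambda_\omega(lz).
\end{equation}
A random vector is \emph{directed by} a random configuration $\omega$ if, given $\omega$, its components are independent with distribution function $F_\omega$.

Let $\Pi$ be a Poisson process with intensity $m^{1+\alpha}\nu$. Since $\int e^{-vx}\nu(dv)=x^{-\alpha}$, expanding the product shows that
\begin{equation}\label{eqn:Gint}
G_d(\bx)=\exp\Big\{-\int\Big(1-\prod_{i=1}^d(1-e^{-vx_i})\Big)\nu(dv)\Big\}.
\end{equation}
Substitute $v=m^{1+1/\alpha}u$ and use the Laplace functional of $\Pi$. It follows that a vector with distribution $G_d$, multiplied by $m^{1/\alpha}$, has the distribution of a vector directed by $\Pi$. This representation is known, see Mai \cite{Mai}.

The same substitution shows that $m^{1/\alpha}\bM_n^*$ is directed by a configuration $\Xi^*$ of $n$ independent points with distribution $m^{1+\alpha}\nu/n$ on $(0,u_n]$, where
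\begin{equation}\label{eqn:un}
\nu(0,u_n]=n/m^{1+\alpha}\to1/s.
\end{equation}

\begin{definition}
A sequence of configurations $\omega=\omega_n$ is \emph{regular} if $\sum_{u\in\omega}e^{-u}\leq m^{2+\alpha}$ and $\Lambda_\omega(z)/m\to\zeta z^{-\alpha}$ for every $z>0$.
\end{definition}

By monotonicity, the convergence is then uniform on $[\eta,\infty)$ for every $\eta>0$.

\begin{lemma}\label{lemma:regular}
There are sets $\Omega_n$ of configurations such that $\P[\Pi\in\Omega_n]\to1$, $\P[\Xi^*\in\Omega_n]\to1$, and every sequence $\omega_n\in\Omega_n$ is regular.
\end{lemma}

\begin{proof}
The mean of $\Lambda_\Pi(z)$ is $m\int g(vz)\nu(dv)=m\zeta z^{-\alpha}$. For $\Xi^*$ the integral is restricted to $v\leq mu_n$, and $mu_n\to\infty$. In both cases the variance is at most $m\int g(vz)^2\nu(dv)=O(m)$, and the mean of $\sum e^{-u}$ is at most $m^{1+\alpha}$. Now apply the inequalities of Chebyshev and Markov, a diagonal argument over rational $z$, and monotonicity in $z$.
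\end{proof}

\section{The potential}

From $e^m$ observations one can estimate $F_\omega(z)$ with relative error about $(e^mF_\omega(z))^{-1/2}$. For a regular sequence this is $e^{-mq(z)+o(m)}$, where
$$
q(z):=\tfrac12\left(1-\zeta z^{-\alpha}\right),\qquad z>0.
$$
Both halves of the proof depend on how this accuracy propagates into the complex half-plane. Write $q_+=\max(q,0)$, and define $a$ and $u_*$ by
$$
a^\alpha=\zeta\,\frac{\sqrt\pi\,\Gamma(1+\alpha/2)}{\Gamma((1+\alpha)/2)},\qquad
u_*=\frac{\alpha}{\pi(1+\alpha)a}.
$$
The duplication formula gives $a^\alpha\Gamma(1+\alpha)=2^\alpha\zeta\,\Gamma(1+\alpha/2)^2$, and hence
\begin{equation}\label{eqn:kappa}
\nu(0,u_*]=\kappa_\alpha.
\end{equation}

\begin{lemma}\label{lemma:U}
There is a continuous function $U:\{\Re z\geq0\}\to[0,\frac12]$ with the following properties.
\begin{itemize}
\item[(i)] $U$ is harmonic in $\{\Re z>0\}\setminus[a,\infty)$.
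\item[(ii)] $U\geq q_+$ on $(0,\infty)$, and $U=q\geq q(a)>0$ on $[a,\infty)$.
\item[(iii)] $U(z)=(u_*+o(1))\Re z$ as $z\to0$.
\item[(iv)] For some locally finite, non-atomic, positive measure $\lambda$ on $[a,\infty)$,
$$
U(z)=\int\log\left|\frac{t+z}{t-z}\right|\lambda(dt).
$$
In particular, $U(z)\leq U(\Re z)$.
\end{itemize}
\end{lemma}

\begin{proof}
We superpose the potentials of a nested family of slits, in the manner of Buyarov and Rakhmanov \cite{BR}. For $r>0$ let $U_r(z)=\frac2\pi\Re\arcsin(z/r)$. This function takes values in $[0,1]$, is harmonic off $[r,\infty)$, vanishes on the imaginary axis, and extends continuously to $[r,\infty)$ with value one. Set
$$
U(z):=\frac12\int_a^\infty U_r(z)\,\alpha a^\alpha r^{-\alpha-1}dr.
$$
Continuity, the bounds and $(i)$ are clear. For $z>0$,
$$
\frac12-U(z)=\frac12\int_{\max(a,z)}^\infty\frac2\pi\arccos(z/r)\,\alpha a^\alpha r^{-\alpha-1}dr.
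$$
If the lower limit is replaced by $z$, the right side becomes $\frac12\zeta z^{-\alpha}$, because
$$
\int_0^1\frac2\pi\arccos(t)\,\alpha t^{\alpha-1}dt=\frac2\pi\int_0^1\frac{t^\alpha\,dt}{\sqrt{1-t^2}}=\zeta a^{-\alpha}.
$$
The first integral is less than one, so $q(a)>0$. This proves $(ii)$.

Near the origin $U$ is smooth and vanishes on the imaginary axis. Its derivative at $0$ in the real direction is $\frac1\pi\int_a^\infty\alpha a^\alpha r^{-\alpha-2}dr=u_*$, which gives $(iii)$.

For $(iv)$, let $\lambda_r(dt)=2\pi^{-2}(t^2-r^2)^{-1/2}dt$ on $(r,\infty)$. Off the slits $\pm[r,\infty)$, the substitution $y^2=t^2-r^2$ yields
$$
\frac{d}{dz}\int\log\frac{t+z}{t-z}\,\lambda_r(dt)=\frac4{\pi^2}\int_0^\infty\frac{dy}{y^2+r^2-z^2}=\frac{2}{\pi\sqrt{r^2-z^2}}.
$$
Hence $U_r(z)=\int\log|(t+z)/(t-z)|\lambda_r(dt)$. This also holds on $[r,\infty)$, since the density of $\lambda_r$ is locally in $L^{3/2}$ and the integral is therefore continuous in $z$. Now take $\lambda=\frac12\int_a^\infty\lambda_r\,\alpha a^\alpha r^{-\alpha-1}dr$. The last assertion follows from $|(t+z)/(t-z)|^2=1+4t\Re z/|t-z|^2$.
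\end{proof}

\chapter{A lower bound for all radial parts}\label{ch:lower}

\section{Stability of the inverse Williamson transform}

For $x>0$ and an integer $J\geq1$, define
\begin{equation}\label{eqn:h}
h(u):=e^{-mux}\sum_{r=0}^{J-1}\frac{(mux)^r}{r!}\in[0,1].
\end{equation}
This is a smoothed indicator of the interval $(0,J/(mx))$, and
\begin{equation}\label{eqn:will}
\sum_{u\in\omega}h(u)=\sum_{r=0}^{J-1}\frac{(-x)^r}{r!}L_\omega^{(r)}(x).
\end{equation}
The right side is the expression that inverts the Williamson $J$-transform (see \cite{L}, Proposition 2.5). We show that it is insensitive to sampling errors as long as the interval ends before $u_*$.

\begin{lemma}\label{lemma:stab}
For each $u_0\in(0,u_*)$ there is an $x>0$ with the following property. Let $h$ be given by (\ref{eqn:h}) with $J=\lceil mu_0x\rceil$. Suppose that $\omega=\omega_n$ is regular, that $\omega'=\omega_n'$ has $n$ points, and that
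$$
\sup_{z>0}\left|F_\omega(z)^{1/2}-F_{\omega'}(z)^{1/2}\right|\leq e^{-m/2+o(m)}.
$$
Then $\sum_{u\in\omega}h(u)-\sum_{u\in\omega'}h(u)\to0$.
\end{lemma}

\begin{proof}
Divide the hypothesis by $F_\omega(z)^{1/2}$ and use regularity. Since $q\geq q(a)>0$ on $[a,\infty)$, we may take logarithms and obtain
\begin{equation}\label{eqn:Lamdiff}
|\Lambda_\omega(z)-\Lambda_{\omega'}(z)|\leq e^{-mq(z)+o(m)},\qquad\text{uniformly in }z\geq a.
\end{equation}
We first transfer this bound to $H:=L_\omega-L_{\omega'}$ by means of (\ref{eqn:mobius}). As $q$ is increasing, the terms with $l\leq e^{2m}$ contribute at most $(2m+1)e^{-mq(z)+o(m)}$. For the remaining terms, note that $\zeta a^{-\alpha}<1$, so that $\Lambda(a)\leq m$ for both configurations when $m$ is large. The smallest point $u_{\min}$ of either configuration then satisfies $mu_{\min}a\geq F(a)\geq e^{-m}$. Consequently, for $z\geq a$,
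$$
\Lambda(lz)\leq e^{-(l-1)mu_{\min}a}\Lambda(a)\leq m\exp\{-(l-1)e^{-m}\}.
$$
The sum of these bounds over $l>e^{2m}$ is $o(e^{-m})$. Hence $|H(z)|\leq e^{-mq(z)+o(m)}$ uniformly in $z\geq a$.

Next fix $\eta\in(0,a)$. For $\Re z\geq\eta$ we have $|H(z)|\leq\Lambda_\omega(\eta)+n=e^{o(m)}$. The function $m^{-1}\log|H|+U$ is thus subharmonic and bounded above on $\{\Re z>\eta\}\setminus[a,\infty)$. By Lemma \ref{lemma:U} it is at most $o(1)$ on the slit and at most $U(\eta)+o(1)$ on the line $\Re z=\eta$. Since it is bounded above, the maximum principle applies without a condition at infinity, and gives the bound $U(\eta)+o(1)$ throughout. As $U(\eta)\to0$ when $\eta\to0$, we conclude that
\begin{equation}\label{eqn:Hbound}
|H(z)|\leq e^{-mU(z)+o(m)},\qquad\text{uniformly on compact subsets of }\{\Re z>0\}.
\end{equation}

Take $u_1\in(u_0,u_*)$. By Lemma \ref{lemma:U} $(iii)$ there is an $x>0$ such that $U(z)\geq u_1\Re z$ for $|z-x|<x$. Choose $\theta\in(0,1)$ so close to one that $u_0\log(1/\theta)<u_1(1-\theta)$. Cauchy's estimate on the circle $|z-x|=\theta x$ and (\ref{eqn:Hbound}) give, for $r<J$,
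$$
\frac{x^r|H^{(r)}(x)|}{r!}\leq\exp\big\{mx\big(u_0\log(1/\theta)-u_1(1-\theta)\big)+o(m)\big\}.
$$
This is exponentially small, and $J=O(m)$. The result now follows from (\ref{eqn:will}).
\end{proof}

\section{Binomial and Poisson counts}

\begin{proposition}\label{prop:lower}
Under (\ref{eqn:regime}), $\liminf\Delta(n,d)\geq\Theta(\kappa_\alpha s)$.
\end{proposition}

\begin{proof}
Consider any sequence of radial parts, and write the $n$ underlying vectors as $R_j\bS_j$. Let $k=\lfloor d/n^2\rfloor=e^{m-o(m)}$, and apply Lemma \ref{lemma:prelim} $(i)$ to each $\bS_j$. It follows that the first $k$ components of $m^{1/\alpha}\bM_n$ are within distance $O(nk/d)=O(1/n)$ of a vector $\bY$ directed by
$$
\Xi:=\{d\,m^{-1-1/\alpha}/R_j\mid j=1,\dots,n\}.
$$
All we shall use about $\Xi$ is that it consists of $n$ i.i.d.~points. Let $\bZ$ be a $k$-dimensional vector directed by $\Pi$, and put $\delta_n=\TV(\bY,\bZ)$. Then $\delta_n\leq\TV(\bM_n,G_d)+O(1/n)$.

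Couple $(\Xi,\bY)$ and $(\Pi,\bZ)$ so that $\P[\bY\neq\bZ]=\delta_n$. When $\bY=\bZ$, their empirical distribution functions agree. By Lemma \ref{lemma:prelim} $(ii)$ and Lemma \ref{lemma:regular}, we therefore have both $\Pi\in\Omega_n$ and $\sup|F_\Pi^{1/2}-F_\Xi^{1/2}|\leq2C(m/k)^{1/2}$ with probability at least $1-\delta_n-o(1)$. Fix $u_0\in(0,u_*)$, take $h$ from Lemma \ref{lemma:stab}, and set $T=\sum_{u\in\Pi}h(u)$ and $T'=\sum_{u\in\Xi}h(u)$. Since that lemma applies to every sequence of such pairs of configurations,
\begin{equation}\label{eqn:TT}
\P[|T-T'|>1]\leq\delta_n+o(1).
\end{equation}

We now find the distributions of $T$ and $T'$. If $\Gamma_J$ and $\Gamma_J'$ are independent Gamma variables with shape $J$ and scale one, then $h(u)=\P[\Gamma_J>mux]$ and $h(u)^2=\P[\min(\Gamma_J,\Gamma_J')>mux]$. As $\Gamma_J/(mx)\to u_0$ with all moments, both $\int h\,d\nu$ and $\int h^2d\nu$ tend to $\nu(0,u_0]$. With $p_0:=s\,\nu(0,u_0]\in(0,1)$ and $\tau:=\E[T]$, this gives
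$$
\tau/n\to p_0,\qquad \Var[T]/\tau\to1,\qquad (T-\tau)/\sqrt\tau\Rightarrow N(0,1).
$$
On the other hand, $T'$ is a sum of $n$ i.i.d.~variables with values in $[0,1]$. With $\tau':=\E[T']$, we thus have
$$
\Var[T']\leq\tau'(1-\tau'/n)=O(\tau).
$$
Pass to a subsequence along which $\delta_n$ tends to its lower limit, $(\tau'-\tau)/\sqrt\tau\to b\in[-\infty,\infty]$, and $\Var[T']/\tau\to\sigma^2$. If $b$ is infinite, Chebyshev's inequality and (\ref{eqn:TT}) give $\delta_n\to1$. If $b$ is finite, then $\sigma^2\leq1-p_0$ and $(T'-\tau)/\sqrt\tau\Rightarrow N(b,\sigma^2)$. This is Lindeberg's theorem when $\sigma>0$ and Chebyshev's inequality when $\sigma=0$.

Let $I$ be the symmetric interval on which the density of $N(0,1-p_0)$ exceeds that of $N(0,1)$. By (\ref{eqn:TT}),
$$
\lim\delta_n\geq N(b,\sigma^2)(b+I)-N(0,1)(b+I)\geq N(0,1-p_0)(I)-N(0,1)(I)=\Theta(p_0).
$$
Finally let $u_0\uparrow u_*$ and use (\ref{eqn:kappa}).
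\end{proof}

\chapter{An asymptotically optimal radial part}\label{ch:upper}

We now show that the points beyond $u_*$ do not matter. Simply deleting them would not give the right constant. A point at $u$ contributes about $e^{-muz}$ to $\Lambda_\omega(z)$, which is below the sampling error only if $uz>q(z)$ for all $z$. For $\alpha=1$ this means $u>1/(8\zeta)$, whereas $u_*=1/(\pi^2\zeta)$. The deletion must therefore be compensated.

Throughout this chapter we fix $w>u_*$ with $s\,\nu(0,w]<1$, so that $w<u_n$ for large $n$ by (\ref{eqn:un}). We also set
$$
\eps:=(w-u_*)/2,\qquad z_0:=(\zeta/2)^{1/\alpha},\qquad z_1:=z_0+2/\eps.
$$
Constants may depend on $\alpha$, $s$ and $w$.

\section{Replacing the distant points}

For a signed measure $\rho$ on $\R$, let
$$
\|\rho\|:=\int e^{-u}|\rho|(du),\qquad\hat\rho(z):=\int e^{-muz}\rho(du).
$$
The norm satisfies $\|\rho*\rho'\|\leq\|\rho\|\,\|\rho'\|$. If $\rho$ is concentrated on $[\eps,\infty)$ and has finite norm, define for $\Re z\geq1/m$
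$$
K_\rho(z):=-\int\frac{\partial}{\partial u}g(muz)\,\rho(du)=\int\frac{mz}{e^{muz}-1}\,\rho(du).
$$
For instance, $K_\rho(z)=g(mvz)$ and $\|\rho\|=e^{-v}$ when $\rho$ is Lebesgue measure on $(v,\infty)$.

\begin{lemma}\label{lemma:replace}
There is a $c\in(0,\frac12)$ such that the following holds for all large $m$. To each signed measure $\rho$ on $(w,\infty)$ with $\|\rho\|\leq m^{2+\alpha}$ one can measurably assign a signed measure $\sigma$ on $[\eps,w]$, of total variation at most $e^{-cm}$, such that
$$
|K_\rho(z')-K_\sigma(z')|\leq e^{-m(q_+(z)+c)}\qquad\text{for }z\in[z_0,z_1],\ |z'-z|\leq1/m.
$$
\end{lemma}

\begin{proof}
We start by discretizing the measure $\lambda$ of Lemma \ref{lemma:U}. Choose $t^*$ so large that $\lambda$ restricted to $(t^*,\infty)$ contributes at most $\eps z_0/4$ to $U$ on $[z_0,z_1]$. For $1\leq j\leq m\lambda[a,t^*]$, choose $t_j\leq t^*$ with $\lambda[a,t_j]=j/m$, and form the Blaschke product
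$$
B(z):=\prod_j\frac{z-t_j}{z+t_j}.
$$
The measures $m^{-1}\sum_j\delta_{t_j}$ converge weakly to the restriction of $\lambda$ to $[a,t^*]$. The kernel $\log|(t+z)/(t-z)|$ is non-negative and jointly lower semicontinuous for $\Re z>0$. Hence $\liminf(-m^{-1}\log|B(z')|)\geq U(z)-\eps z_0/4$ whenever $z'\to z\in[z_0,z_1]$ as $m\to\infty$. By compactness and $U\geq q_+$, for large $m$,
\begin{equation}\label{eqn:Bsmall}
|B(z')|\leq e^{-m(q_+(z)-\eps z_0/2)},\qquad z\in[z_0,z_1],\ |z'-z|\leq1/m.
\end{equation}

Let $\beta$ be the convolution of the measures $\delta_0-2mt_je^{-mt_ju}du$ on $[0,\infty)$. Then $\hat\beta=B$, and $\beta=\delta_0+f(u)du$ for a function $f$. We claim that for fixed $\eta\in(0,a)$,
\begin{equation}\label{eqn:beta}
\int e^{m\eta u}|\beta|(du)\leq e^{mU(\eta)+o(m)}.
\end{equation}
Indeed, put $\eta'=\eta+1/m$. Since $\log((t+\eta')/(t-\eta'))$ decreases in $t\geq a$, we have $|B(-\eta'+iy)|\leq|B(-\eta')|\leq e^{mU(\eta')}$ for all real $y$. Since $\sum_jt_j=O(m)$, we also have $B(-\eta'+iy)-1=O(m/|y|)$ for $|y|\geq m$. Plancherel's theorem gives
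$$
\int_0^\infty f(u)^2e^{2m\eta'u}du=\frac m{2\pi}\int_\R|B(-\eta'+iy)-1|^2dy=O\big(m^2e^{2mU(\eta')}\big),
$$
and (\ref{eqn:beta}) follows from the Cauchy--Schwarz inequality.

Let $\check\beta$ be the reflection of $\beta$ in the origin. As $B(iy)B(-iy)=1$, we have $\beta*\check\beta=\delta_0$. Letting $\eta\to0$ in (\ref{eqn:beta}) shows that $\|\beta\|$ and $\|\check\beta\|$ are at most $e^{o(m)}$. Given any $\rho$ of finite norm on $(w,\infty)$, split $\check\beta*\rho$ into its restriction $\rho^-$ to $(-\infty,\eps)$ and its restriction $\rho^+$ to $[\eps,\infty)$, and define
$$
\mathcal P\rho:=\beta*\rho^-=\rho-\beta*\rho^+.
$$
The second expression shows that $\mathcal P\rho$ is concentrated on $[\eps,\infty)$ and that
\begin{equation}\label{eqn:Perr}
|\hat\rho(z)-\widehat{\mathcal P\rho}(z)|\leq e^{o(m)}\|\rho\|\,|B(z)|\,e^{-m\eps\Re z},\qquad\Re z\geq1/m.
\end{equation}
The first expression and (\ref{eqn:beta}) show that
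$$
\|\mathcal P\rho\|\leq\|\beta\|\,\|\rho\|\int_{u>w-\eps}e^u|\beta|(du)\leq e^{m(U(\eta)-\eta(w-\eps))+o(m)}\|\rho\|.
$$
This is where $u_*$ enters. Since $w-\eps>u_*$, Lemma \ref{lemma:U} $(iii)$ makes $U(\eta)-\eta(w-\eps)$ negative for small $\eta$. Hence $\|\mathcal P\rho\|\leq e^{-3cm}\|\rho\|$ for some $c>0$ and all large $m$. We may take $c<\min(\frac12,\eps z_0/3)$.

It remains to pass from $\hat\rho$ to $K_\rho$ and to remove the mass beyond $w$. Let $\mathcal D_l\rho$ be the image of $\rho$ under $u\mapsto lu$. On measures concentrated on $[\eps,\infty)$, the norm of $\mathcal D_l$ is at most $e^{-(l-1)\eps}$. Thus $\mathcal D:=\sum_{l\geq1}\mathcal D_l$ and its inverse $\sum_{l\geq1}\mu(l)\mathcal D_l$ are bounded independently of $m$, and $K_\rho(z)=mz\,\widehat{\mathcal D\rho}(z)$. The operator $\mathcal Q:=\mathcal D^{-1}\mathcal P\mathcal D$ takes measures on $(w,\infty)$ to measures on $[\eps,\infty)$, and has norm at most $e^{-2cm}$ for large $m$. Define
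$$
\rho_0:=\rho,\qquad\rho_{j+1}:=(\mathcal Q\rho_j)|_{(w,\infty)},\qquad\sigma:=\sum_{j\geq0}(\mathcal Q\rho_j)|_{[\eps,w]}.
$$
Then $\sum_j\|\rho_j\|\leq2\|\rho\|$, and the total variation of $\sigma$ is at most $2e^{w-2cm}m^{2+\alpha}\leq e^{-cm}$. Moreover, $\rho-\sigma=\sum_j(\rho_j-\mathcal Q\rho_j)$. Applying (\ref{eqn:Perr}) to each $\mathcal D\rho_j$, and then (\ref{eqn:Bsmall}), we get
$$
|K_\rho(z')-K_\sigma(z')|\leq e^{o(m)}|B(z')|e^{-m\eps z_0}\leq e^{-m(q_+(z)+\eps z_0/2)+o(m)},
$$
which implies the stated bound.
\end{proof}

\section{Moving the remaining points}

The measure $\sigma$ prescribes a small displacement of the points in $[\eps,w]$. The next lemma carries it out, exactly on polynomials of high degree, at almost no cost in total variation.

\begin{lemma}\label{lemma:move}
Let $I_j=[\frac{2j-1}{2D},\frac{2j}{2D}]$ for $j=1,\dots,D$. Let $t_j\in I_j$ be independent random variables whose log-densities on $I_j$ are Lipschitz with constant $L$. Let $b_1,\dots,b_D$ be real numbers such that $\delta:=100^D\sum_r|b_r|\leq D^{-3}/8$. Then there are $\tilde t_j\in I_j$, measurable functions of $\boldsymbol t=(t_1,\dots,t_D)$ and the $b_r$, such that $\TV(\tilde{\boldsymbol t},\boldsymbol t)=O(D^3\delta)$ and, with probability $1-O(D^2\delta)$,
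\begin{equation}\label{eqn:power}
\sum_j\tilde t_j^{\,r}=\sum_jt_j^r+b_r,\qquad r=1,\dots,D.
\end{equation}
The implied constants depend only on $L$.
\end{lemma}

\begin{proof}
We may assume $\delta>0$. Let $A$ be the set where every $t_j$ is farther than $\delta$ from the endpoints of $I_j$. Its probability is $1-O(D^2\delta)$. Outside $A$ we set $\tilde{\boldsymbol t}=\boldsymbol t$.

On $A$, let $P(t)=\prod_j(t-t_j)$, and let $\tilde P$ be the monic polynomial of degree $D$ whose complex roots satisfy (\ref{eqn:power}). By Newton's identities it is determined by
$$
y^D\tilde P(1/y)\equiv y^DP(1/y)\exp\Big\{-\sum_{r=1}^D\frac{b_ry^r}r\Big\}\pmod{y^{D+1}}.
$$
The absolute values of the coefficients of $P$ sum to at most $2^D$. Hence $|\tilde P-P|\leq2^{D+1}\sum_r|b_r|=2\cdot50^{-D}\delta$ on $[0,1]$. Points of $I_i$ and $I_j$ are at least $|i-j|/(2D)$ apart, so
$$
|P(t_j\pm\delta)|\geq\delta\,\frac{(j-1)!\,(D-j)!}{(2D)^{D-1}}\geq(4e)^{-D}\delta>2\cdot50^{-D}\delta.
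$$
Thus $\tilde P$, like $P$, changes sign on $(t_j-\delta,t_j+\delta)$. It therefore has exactly one root $\tilde t_j$ in each of these intervals.

On $A$, the map $\boldsymbol t\mapsto\tilde{\boldsymbol t}$ is a translation in the coordinates given by the power sums. It is consequently injective and smooth, with Jacobian
$$
\prod_{i<j}\frac{t_j-t_i}{\tilde t_j-\tilde t_i}=1+O(D^3\delta).
$$
The values of the joint density at $\boldsymbol t$ and $\tilde{\boldsymbol t}$ have ratio $1+O(D\delta)$. The change of variables formula now gives the bound on the total variation distance.
\end{proof}

\section{The upper bound}

\begin{proposition}\label{prop:trunc}
Let $\omega$ be either $\Pi$ or $\Xi^*$. The total variation distance between the $d$-dimensional vectors directed by $\omega$ and by $\omega\cap(0,w]$ tends to zero.
\end{proposition}

\begin{proof}
We construct a random configuration $\tilde\omega$ such that $\TV(\tilde\omega,\omega\cap(0,w])\to0$, and such that the densities $f$ and $\tilde f$ of $F_\omega$ and $F_{\tilde\omega}$ satisfy
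\begin{equation}\label{eqn:hell}
d\int_0^\infty\big(f^{1/2}-\tilde f^{1/2}\big)^2dz\to0\qquad\text{in probability}.
\end{equation}
This suffices. The squared Hellinger distance is subadditive over products, so (\ref{eqn:hell}) implies that the distance between the vectors directed by $\omega$ and $\tilde\omega$ tends to zero.

Let $\rho(du)=\#(\omega\cap(w,u])\,du$. Then $K_\rho=\Lambda_{\omega\cap(w,\infty)}$ and $\|\rho\|=\sum_{u\in\omega,\,u>w}e^{-u}$. With probability tending to one, Lemma \ref{lemma:replace} applies and gives a measure $\sigma$, which depends only on the points beyond $w$.

Put $\gamma=c/(2\log100)$ and $D=\lfloor\gamma m\rfloor$. Partition $[\eps,w]$ into a fixed number of intervals of equal length $\ell$, so short that $(2\ell/\eps)^\gamma\leq e^{-2}$. An interval $I$ of the partition with left endpoint $v$ contains the $D$ \emph{cells} $v+\ell I_j$. There are $O(m)$ cells in all, and the expected number of points in each is at least a constant times $m^\alpha$. So all cells are occupied with probability tending to one.

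Given their number and the points beyond $w$, the points in $(0,w]$ can be listed as an i.i.d.~sequence with density proportional to $u^{\alpha-1}$. Select the first listed point in each cell, and condition on everything except the positions of the selected points within their cells. These positions are then independent, with densities proportional to $u^{\alpha-1}$, and $\sigma$ is fixed. In each interval $I$, apply Lemma \ref{lemma:move} in the coordinate $t=(u-v)/\ell$ with
$$
b_r=-\int_I\frac{d}{du}\Big(\frac{u-v}\ell\Big)^r\sigma(du).
$$
Here $\sum_r|b_r|\leq D^2e^{-cm}/\ell$, so $\delta=O(m^2e^{-cm/2})$. Let $\tilde\omega$ be $\omega\cap(0,w]$ with the selected points moved accordingly. If a cell is empty or $\|\rho\|>m^{2+\alpha}$, no point is moved. Lemma \ref{lemma:move} gives $\TV(\tilde\omega,\omega\cap(0,w])\to0$. It also shows that, with probability tending to one,
\begin{equation}\label{eqn:poly}
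\sum_{u\text{ selected in }I}\big(P(\tilde u)-P(u)\big)=-\int_IP'(u)\,\sigma(du)
\end{equation}
for every $I$ and every polynomial $P$ of degree at most $D$. From now on we work on this event and assume $\omega\in\Omega_n$.

Let $z\in[z_0,z_1]$ and $|z'-z|\leq1/m$. On the disc $|u-v|\leq\eps/2$ we have $\Re(uz')\geq\eps z_0/2-O(1/m)$, so $u\mapsto g(muz')$ is analytic there, and bounded by one for large $m$. On $I$, its Taylor polynomial of degree $D$ at $v$ therefore approximates it, together with its first derivative, to within $O(D(2\ell/\eps)^D)=O(me^{-2m})$. Inserting this polynomial in (\ref{eqn:poly}) and summing over $I$ gives
$$
\Lambda_{\tilde\omega}(z')-\Lambda_{\omega\cap(0,w]}(z')=K_\sigma(z')+O(m^2e^{-2m}).
$$
Thus $\mathcal E:=\Lambda_{\tilde\omega}-\Lambda_\omega$ equals $K_\sigma-K_\rho+O(m^2e^{-2m})$ at $z'$. By Lemma \ref{lemma:replace} and Cauchy's estimate,
\begin{equation}\label{eqn:E}
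|\mathcal E(z)|+|\mathcal E'(z)|\leq e^{-m(q_+(z)+c)+o(m)},\qquad z\in[z_0,z_1].
\end{equation}

We can now verify (\ref{eqn:hell}). With $r:=-\Lambda_\omega'$ we have $f=F_\omega r$ and $\tilde f=F_\omega e^{-\mathcal E}(r-\mathcal E')$. We split the integral into three parts.

On $[z_0,z_1]$, convexity gives $(\Lambda_\omega(z)-\Lambda_\omega(2z))/z\leq r(z)\leq2\Lambda_\omega(z/2)/z$, so $r$ is of exact order $m$ by regularity. Regularity also gives $F_\omega(z)=e^{-m(1-2q(z))+o(m)}$. Hence, by (\ref{eqn:E}),
$$
\big(f^{1/2}-\tilde f^{1/2}\big)^2=O\Big(F_\omega\big(r\,\mathcal E^2+\mathcal E'^2/r\big)\Big)\leq e^{-m(1+2c)+o(m)}.
$$
The integral over $(0,z_0)$ is at most $F_\omega(z_0)+F_{\tilde\omega}(z_0)=e^{-2m+o(m)}$, by the choice of $z_0$ and (\ref{eqn:E}).

For $(z_1,\infty)$, note that $\omega$ and $\tilde\omega$ have the same points below $\eps$. So $|\mathcal E|\leq W$ and $|\mathcal E'|\leq-W'$, where $W:=\Lambda_{\omega\cap[\eps,\infty)}+\Lambda_{\tilde\omega\cap[\eps,\infty)}$. Since $\sum e^{-u}=O(m^{2+\alpha})$ for both configurations, $W(z_1)\leq e^{-m\eps z_1+o(m)}\leq e^{-2m+o(m)}$. The integrand is at most $|f-\tilde f|=O(f|\mathcal E|+|\mathcal E'|)$, whose integral over $(z_1,\infty)$ is $O(W(z_1))$.

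All three parts are $o(e^{-m})=o(1/d)$, which proves (\ref{eqn:hell}).
\end{proof}

\begin{corollary}\label{cor:upper}
Under (\ref{eqn:regime}), $\limsup\TV(\bM_n^*,G_d)\leq\Theta(\kappa_\alpha s)$.
\end{corollary}

\begin{proof}
Given their numbers of points, $\Xi^*\cap(0,w]$ and $\Pi\cap(0,w]$ have the same distribution. Their distance is therefore at most the distance between these numbers (this is Michel's argument, see Feidt \cite{Fe}, Section 2.5.5). The numbers are $\mathrm{Bin}(n,p_n)$ and $\mathrm{Poi}(np_n)$, where
$$
p_n=m^{1+\alpha}\nu(0,w]/n\to s\,\nu(0,w]\in(0,1).
$$
By the local limit theorems for these distributions and Scheff\'e's lemma, their distance tends to $\Theta(s\,\nu(0,w])$. Apply Proposition \ref{prop:trunc} to both configurations, let $w\downarrow u_*$, and use (\ref{eqn:kappa}).
\end{proof}

\chapter{The critical dimension}\label{ch:final}

\section{Total variation}

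\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Delta(n,d)\leq\TV(\bM_n^*,G_d)$, Proposition \ref{prop:lower} and Corollary \ref{cor:upper} prove the theorem when $0<\kappa_\alpha s<1$. Both quantities are non-decreasing in $d$. Indeed, dropping components preserves $\ell_1$-norm symmetry (see \cite{MN}), the family (\ref{eqn:G}), and the model of Example \ref{ex:opt}. Compare $d$ with $d'=\lceil\exp\{(s'n)^{1/(1+\alpha)}\}\rceil$, where $0<\kappa_\alpha s'<1$. Letting $s'\downarrow0$ gives the case $s=0$, and letting $s'\uparrow1/\kappa_\alpha$ gives the case $\kappa_\alpha s\geq1$.
\end{proof}

\begin{corollary}
Fix $\alpha\in(0,\infty)$ and let $d_n\geq2$ be any sequence.
\begin{itemize}
\item[(i)] $\Delta(n,d_n)\to0$ if and only if $\log d_n=o(n^{1/(1+\alpha)})$.
\item[(ii)] $\Delta(n,d_n)\to1$ if and only if $\liminf(\log d_n)^{1+\alpha}/n\geq1/\kappa_\alpha$.
\end{itemize}
\end{corollary}

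\begin{proof}
Apply Theorem \ref{thm:main} along subsequences on which $(\log d_n)^{1+\alpha}/n$ converges in $[0,\infty]$.
\end{proof}

For $\alpha=1$ we have $\zeta=\pi^2/6$ and $\kappa_1=6/\pi^4$. The separation from the Galambos distribution thus becomes complete at $\log d\sim\pi^2\sqrt{n/6}$.

\section{Distribution functions}

The choice of distance matters. If one only compares distribution functions, the dimension plays no role.

\begin{proposition}
There is a constant $C_\alpha$ such that $\sup_{\bx}|\P[\bM_n^*\leq\bx]-G_d(\bx)|\leq C_\alpha/n$ for all $n\geq1$ and $d\geq2$.
\end{proposition}

\begin{proof}
Fix $\bx>\boldsymbol0$ and let $\chi(v)=1-\prod_i(1-e^{-vx_i})$, a decreasing function. Let $\tau$ and $\tau'$ be its $\nu$-integrals over $(0,v_n]$ and $(v_n,\infty)$. Then $\P[\bM_n^*\leq\bx]=(1-\tau/n)^n$, and $G_d(\bx)=e^{-\tau-\tau'}$ by (\ref{eqn:Gint}). If $\tau>n/2$, both are at most $e^{-n/2}$.

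Otherwise define $\bar v\leq v_n$ by $\nu(0,\bar v]=2\tau$. Then $\chi(\bar v)\leq\frac12$, so $\sum_ie^{-\bar vx_i}\leq\log2<1$. For $v\geq\bar v$ it follows that
$$
\chi(v)\leq\sum_ie^{-vx_i}\leq(\log2)^{v/\bar v}\leq C(\bar v/v)^{2\alpha}=\frac{4C\tau^2}{\nu(0,v]^2},
$$
where $C$ depends only on $\alpha$. Hence $\tau'\leq4C\tau^2/n$. Together with $0\leq e^{-\tau}-(1-\tau/n)^n\leq\tau^2e^{-\tau}/n$, this bounds the difference by $(1+4C)\tau^2e^{-\tau}/n$.
\end{proof}

Beyond the critical dimension, therefore, the Galambos distribution gives the probability of every lower orthant for $\bM_n^*$ to within $O(1/n)$, although the total variation distance between the two tends to one.

\textbf{Remark.} Theorem \ref{thm:main} concerns maxima normalized by scaling, as in \cite{L}, Proposition 6.5. It does not cover the total variation distance between the \emph{copulas} of $\bM_n$ and $G_d$. That comparison allows a non-linear change of the marginals, which is not compatible with the inversion formula (\ref{eqn:mobius}). We do not know whether the critical dimension for copulas is the same.

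\end{document}
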